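# Exact minimax trade-off between explorations and repetitions for regularized Sobol' indices of bounded stochastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol' index of a stochastic model is a ratio whose denominator $V$ is the variance of a conditional expectation. Kouye and Mazo regularize it by replacing $V$ with $V+h$. They leave open the case of a vanishing $h$ and the question of a minimax lower bound. We treat both for models with independent atomless inputs, outputs in $[0,1]$, mean intrinsic variance at most a fixed $\rho\in(0,1/4]$, and $V\ge v\ge0$. Let $\delta=v+h\to0$ and $L=\log(1/\delta)$. With $T\gg L/\delta$ sequentially chosen runs, the minimax mean squared error for the regularized index is asymptotic to $\sqrt{2/(\pi e)}\,\rho\,c(v,h)L/T$, where $c(v,h)$ is explicit and of order $1/\delta$. With $T\gg L^2/\delta$ runs planned in advance, it is asymptotic to $c(v,h)L^2/(4T)$, whatever the value of $\rho$. In each case the condition on $T$ is necessary for uniform consistency. The ordinary index is the case $h=0$.

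## 1 Introduction

A stochastic model returns different outputs when it is run twice at the same input. Its Sobol' indices are often defined as those of a conditional expectation given the input. To estimate them, a budget of $T$ runs has to be divided between explorations of the input space and repetitions at each explored point.

A first line of work uses $n$ explorations with $m$ repetitions each. Mazo (2021) chooses $m$ to control the ranking of the inputs. Kouye and Mazo (2022) consider the mean squared error (MSE). Their obstacle is that the Hessian of the ratio defining the index explodes when the denominator $V$ approaches zero. They add $h$ to the denominator and, for a fixed model and a fixed $h$, bound the MSE by a multiple of $1/n+\rho^2/m^2+h^2$, where $\rho$ is the mean intrinsic variance. This suggests the rate $T^{-2/3}$. Their conclusion asks for results with $h\to0$ and for a minimax lower bound.

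A second line of work removes the bias $\rho/m$. Sun et al. (2011) and Goda (2017) estimate the variance of a conditional expectation at rate $1/T$ with a bounded number of repetitions. Zhang and Chen (2026) compare bias corrections and allocations for Sobol' indices. The exponent $2/3$ is therefore known to be improvable for a fixed model. But a fixed model stays away from the singularity, and these results do not determine the cost of approaching it.

A third line of work concerns populations of coins. Jamieson et al. (2016) search for a rare biased coin and obtain bounds that match up to logarithms. Lee and Valiant (2021) estimate the proportion of such coins when the gap between the biases is known. They find the optimal order and show that nonadaptive sampling loses a logarithm. Closest to our lower bound, Nguyen (2026) obtains the orders of adaptive and preassigned costs for certain convex measures of dispersion. That paper uses mixtures of signed biases at many scales, which it credits to preprints of Dewasurendra, together with a potential function and a weighted Cauchy–Schwarz inequality. Our proof shares these ingredients, and its coin-by-coin accounting of information goes back to Lee and Valiant.

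We determine the minimax MSE near the singularity, including its constant, for models with independent atomless inputs and outputs in $[0,1]$. For the ordinary index over the models with $V\ge v$, it is asymptotic to
$$
\frac{\rho\log(1/v)}{\sqrt{8\pi e}\;vT}\quad\text{for sequential designs},\qquad
\frac{\log^2(1/v)}{16\,vT}\quad\text{for fixed designs}.
$$
Here $\rho\in(0,1/4]$ is fixed, $v\to0$, and $T$ is large enough for the expression to tend to zero. In particular, a small value of $\rho$ brings no first-order gain to a fixed design. We also find how fast $h$ may vanish when $V$ is unrestricted. The sequential constant comes from a rule for abandoning repetitions and from an explicit potential showing that no rule is cheaper. We know of no earlier determination of these constants.

Section 2 fixes the setting and Section 3 gives a general bound for ratio estimators. The minimax results are stated in Section 4. Section 5 presents the algorithms that attain them, and Section 6 the models behind the lower bounds. The proofs follow the conclusion.

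## 2 Sensitivity analysis of bounded stochastic models

A run at the input $x$ returns $\varphi(x,Z)$, where $\varphi$ is measurable and $Z$ is unobserved and drawn afresh at each run. The random input $\mathbf X=(\mathbf X_u,\mathbf X_{\sim u})$ has a known law. The following is assumed throughout.

**Assumption 1.** The vectors $\mathbf X_u$ and $\mathbf X_{\sim u}$ are independent and have atomless laws, and $\varphi$ takes values in $[0,1]$.

Let $Q(x)=\mathbb E\varphi(x,Z)$ and
$$
V=\operatorname{Var}Q(\mathbf X),\qquad A=\operatorname{Var}\mathbb E[Q(\mathbf X)\mid \mathbf X_u],\qquad B=V-A,\qquad S_h=\frac{A}{V+h}.
$$
Then $S_0$ is the Sobol' index of $\mathbf X_u$, and $S_h$ is the regularized index, written $g_h(\theta)$ by Kouye and Mazo. Let $\mathcal M(\rho,v)$ be the class of models with $\mathbb E\operatorname{Var}[\varphi(\mathbf X,Z)\mid\mathbf X]\le\rho$ and $V\ge v$.

A procedure makes at most $T$ runs in total. It may be randomized and may depend on $\rho,v,h$. Its design is *sequential* if each input may depend on earlier outputs. It is *fixed* if the whole list of inputs, with multiplicities, is drawn before any output is seen. Define
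$$
R_{\rm seq}=\inf_{\text{sequential}}\ \sup_{\mathcal M(\rho,v)}\mathbb E(\widehat S-S_h)^2,
$$
and define $R_{\rm fix}$ in the same way with fixed designs. We take $v,h\ge0$, not both zero, and write
$$
\delta=v+h,\qquad L=\log(1/\delta),\qquad \gamma=\sqrt{2/(\pi e)} .
$$

To a pair $A,B\ge0$ we attach $D=A+B+h$, $s=A/D$ and $\Sigma=(1-s)^2A+s^2B$. Appendix D shows that
$$
c(v,h):=\max_{A+B\ge v}\frac{\Sigma}{D^2}=
\begin{cases}
27/(256h), & v\le h/3,\\
vh^2/(v+h)^4, & h/3\le v\le(\sqrt2-1)h,\\
1/(4v+8h), & v\ge(\sqrt2-1)h,
\end{cases}
\tag{1}
$$
and that the maximum is reached at $D=\max(\delta,4h/3)$. In all cases $1/10\le\delta\,c(v,h)\le1/4$.

## 3 Monte Carlo ratio estimation under a budget constraint

Our estimators are built from independent, identically distributed blocks of runs. Block $i$ uses $\Gamma_i$ runs, with $1\le\Gamma_i\le b$, and returns square-integrable variables $G_i$ and $H_i$. Let $N$ be the first $n$ such that $\Gamma_1+\dots+\Gamma_n>T-b$. The first $N$ blocks use at most $T$ runs. Define
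$$
\widehat s=\text{projection onto }[0,1]\text{ of }\ \frac{G_1+\dots+G_N}{H_1+\dots+H_N},
\tag{2}
$$
with $\widehat s=0$ if the denominator is not positive.

**Proposition 1.** Suppose that $\mathbb EH=D>0$, $\mathbb EG=sD$ with $s\in[0,1]$, $H\ge-C_0$ and $\mathbb EH^2\le C_0D$. If $0<\eta\le1/4$ and $b\le\eta T$, then
$$
\mathbb E(\widehat s-s)^2\le\frac{\mathbb E\Gamma\,\operatorname{Var}(G-sH)}{(1-3\eta)^2D^2T}
+\exp\Big(-\frac{\eta^2T}{4b}\Big)+\exp\Big(-\frac{\eta^2DT}{8C_0\,\mathbb E\Gamma}\Big).
$$

No negative moment of the denominator is needed, and the cost of a block may depend on its outputs.

## 4 Minimax risks of Sobol' index estimators

Fix $\rho\in(0,1/4]$ and consider any sequence of triples $(v,h,T)$ with $\delta\to0$.

**Theorem 1.** If $\delta T/L\to\infty$, then
$$
R_{\rm seq}\sim\sqrt{\frac{2}{\pi e}}\ \rho\,c(v,h)\,\frac{L}{T}.
$$
This is attained by a procedure that does not use $\rho$. If $\delta T/L$ is bounded, then $\liminf R_{\rm seq}>0$.

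**Theorem 2.** If $\delta T/L^2\to\infty$, then
$$
R_{\rm fix}\sim\frac14\,c(v,h)\,\frac{L^2}{T}.
$$
If $\delta T/L^2$ is bounded, then $\liminf R_{\rm fix}>0$.

Theorem 2 covers all estimators with preassigned sample sizes, including bias-corrected and multilevel ones.

As $T\to\infty$ and $h\to0$, the conditions $hT/\log^j(1/h)\to\infty$ and $hT/\log^jT\to\infty$ are equivalent for $j=1,2$. Indeed, either one forces $h\ge1/T$ eventually, the logarithms are comparable for $1/T\le h\le T^{-1/2}$, and both conditions hold for larger $h$. This gives the following.

**Corollary 1.** Let $v=0$, and let $h\to0$ as $T\to\infty$. Then $R_{\rm seq}\to0$ if and only if $hT/\log T\to\infty$, and $R_{\rm fix}\to0$ if and only if $hT/\log^2T\to\infty$.

For comparison, take $n$ independent pairs of inputs, the two members of a pair sharing $\mathbf X_u$ and having independent $\mathbf X_{\sim u}$. Let $\widehat Q_i,\widetilde Q_i$ be the means of $m$ runs at the two members of pair $i$. Let $\widehat\theta_1,\widehat\theta_2,\widehat\theta_3$ be the averages of $\widehat Q_i^2$, $\widehat Q_i$ and $\widehat Q_i\widetilde Q_i$. The estimator of Kouye and Mazo is $(\widehat\theta_3-\widehat\theta_2^2)/(\widehat\theta_1-\widehat\theta_2^2+h)$, and it uses $T=2nm$ runs.

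**Proposition 2.** Let $n,m$ be deterministic and $h\to0$. If the MSE of this estimator for $S_h$ tends to zero uniformly over $\mathcal M(\rho,0)$, then $nh\to\infty$ and $mh\to\infty$. In particular $h\sqrt T\to\infty$.

## 5 Two algorithms for the estimation of Sobol' indices

Put $m=\lceil\sqrt L/\delta\rceil$. Both procedures begin with $\lceil T/\sqrt L\rceil$ pilot runs at independent copies of $\mathbf X$. The pilot mean $\widehat\theta_0$ is subtracted from all later outputs. The rest of the budget is spent on the estimator (2), with $b$ the largest possible cost of a block. It remains to describe the blocks.

### 5.1 Sequential designs

For centered outputs $Y_1,\dots,Y_k$ at one input, with mean $\overline Y_k$, let
$$
U_k=\frac1{k(k-1)}\sum_{i\ne j}Y_iY_j,\qquad \pi_k=\frac12\Big(U_k+\frac1m\Big)_+ .
$$
Put $\pi_2^-=1$. For $k\ge3$, let $\pi_k^-$ be the average of the $k$ values of $\pi_{k-1}$ obtained by deleting one of $Y_1,\dots,Y_k$. Since $U_k$ is the average of its leave-one-out versions, convexity gives $\pi_k\le\pi_k^-$. This also holds for $k=2$, because $|Y_i|\le1$. We set $0/0=0$.

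> **Algorithm 1: one sequential block**
>
> 1. Draw $\mathbf X$ and observe $Y_1$ at $\mathbf X$.
> 2. For $k=2,\dots,m$, observe $Y_k$ at $\mathbf X$. Then, with probability $1-\pi_k/\pi_k^-$, set $I=G=0$ and go to step 4.
> 3. Set $I=1$. Make $m$ runs with the same $\mathbf X_u$ and a fresh $\mathbf X_{\sim u}$ each time. Call their centered mean $\widetilde Y$, and set $G=\overline Y_m\widetilde Y/\pi_m$.
> 4. Return $G$ and $H=2I-1/m+h$.

The statistic $U_k$ is $\overline Y_k^2$ minus the squared standard error. Roughly, then, an input is repeated for as long as its running mean stays more than one standard error away from the overall mean. The critical role of this boundary for Brownian motion is classical (Breiman, 1967). The randomization makes the probability of survival known exactly, whatever the law of the noise. It borrows the reverse-martingale idea behind Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011), and $G$ is weighted as in Horvitz and Thompson (1952).

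### 5.2 Fixed designs

Fix $\eta\in(0,1/10]$ and $d=\lceil1/\eta\rceil+1$. For $y\in\mathbb R^d$, write
$$
\|y\|^2=\frac1d\sum_jy_j^2,\qquad w(y)=\frac1{d(d-1)}\sum_{j\ne j'}y_jy_{j'} .
$$
Define the decreasing function
$$
p(t)=\frac{\log(m/t)+\eta L}{2(1-\eta)^3\,d\,t},\qquad 1\le t\le m .
$$
Let $t_0$ be the smallest integer with $p(t_0)\le1$. Let $t_{j+1}=\min(m,\lceil(1+\eta)t_j\rceil)$ until $m$ is reached. We call these integers the grid.

> **Algorithm 2: one block of a fixed design**
>
> 1. Draw $R$, equal to zero or to a grid point, with $\mathbb P(R\ge t_j)=p(t_j)$.
> 2. Draw one $\mathbf X_u$ and $d$ copies of $\mathbf X_{\sim u}$. At each of the $d$ resulting inputs, make $R$ screening runs and $\lceil\eta R\rceil+1$ measurement runs.
> 3. Let $\overline{\mathbf Y}_t\in\mathbb R^d$ hold the centered means of the first $t$ screening runs. Let $\tau$ be the first grid point $t$ with $\|\overline{\mathbf Y}_t\|^2\ge p(t)$ or $t=m$. If there is none up to $R$, return $G=0$ and $H=h$.
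> 4. Use the first $\lceil\eta\tau\rceil+1$ measurement runs at each input. Let $\widehat r$ be the average of the $d$ statistics $U$, and let $\widehat w$ be $w$ evaluated at the $d$ centered means. Return $G=\widehat w/p(\tau)$ and $H=h+\widehat r/p(\tau)$.

The inputs and costs do not depend on any output, so the design is fixed. The random truncation is in the spirit of Rhee and Glynn (2015).

### 5.3 Moments of a block

Condition on the pilot. Put $\mu=Q-\widehat\theta_0$ and
$$
A_*=A+(\widehat\theta_0-\mathbb EQ)^2=\mathbb E\big(\mathbb E[\mu(\mathbf X)\mid\mathbf X_u]^2\big),\qquad V_*=A_*+B=\mathbb E\mu(\mathbf X)^2 .
$$
Let $D_*,s_*,\Sigma_*$ be attached to $(A_*,B)$. From now on $\eta\in(0,1/10]$, the constants $C$ depend only on $\eta$, the constants in $O(\eta)$ are absolute, and $\delta$ is small enough in terms of $\eta$ and $\rho$.

**Proposition 3.** For every model in $\mathcal M(\rho,v)$, both blocks satisfy $\mathbb EG=A_*$, $\mathbb EH=D_*$, $H\ge-C$, $\mathbb EH^2\le CD_*$ and $1\le\Gamma\le Cm$. Moreover:

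(a) for Algorithm 1, $\operatorname{Var}(G-s_*H)\le2\Sigma_*+3/m$ and $\mathbb E\Gamma\le\frac12\gamma\rho\log m+CmD_*$;

(b) for Algorithm 2, $\operatorname{Var}(G-s_*H)\le\Sigma_*+O(\eta)D_*$ and $\mathbb E\Gamma\le(1+O(\eta))L^2/4$.

**Remark 1.** Only step 3 of Algorithm 1 depends on $u$, and its cost is part of the term $CmD_*$. Any fixed number of indices satisfying Assumption 1 can therefore be estimated from the same $T$ runs, each with the risk of Theorem 1.

## 6 The least favourable models

Let $\nu$ be a finite symmetric measure on $(-1,1)$, with mass $\Lambda$ and second moment $J$. Divide the space of $\mathbf X_u$ into $n$ strips of equal probability. Choose a function $\chi(x_{\sim u})\in\{-1,1\}$ with mean zero. Some strips are declared *active*, and an amplitude $\sigma$ is chosen:

- against a sequential design, all strips are active and $\sigma=\sqrt\rho$;
- against a fixed design, the $\lfloor4\rho n\rfloor$ strips with the smallest expected numbers of runs are active, and $\sigma=1/2$.

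On inactive strips the output is $1/2$. On active strips it is $1/2+\sigma\xi$, where $\xi$ is a random sign. In both cases the mean intrinsic variance is at most $\rho$, and the expected number of runs in active strips is at most $\rho T/\sigma^2$.

Given $\alpha,\beta\ge0$ with $(\alpha+\beta)\Lambda<1$, each active strip independently receives a type:
$$
\mathbb E[\xi\mid x]=
\begin{cases}
q & \text{with probability }\alpha\,\nu(dq),\\
q\,\chi(x_{\sim u}) & \text{with probability }\beta\,\nu(dq),\\
0 & \text{with probability }1-(\alpha+\beta)\Lambda .
\end{cases}
$$
By the law of large numbers, as $n\to\infty$,
$$
A\to\rho J\alpha\quad\text{and}\quad B\to\rho J\beta\qquad\text{in probability.}
\tag{3}
$$
The measures $\nu$ of Appendix C spread the variance over order $L$ dyadic scales of $q$. Informally, each scale calls for its own number of repetitions, which explains the first logarithm. The second arises because a fixed design must rule out false alarms without returning to an input.

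## 7 Conclusion

For bounded models, the worst-case cost of a denominator of size $\delta$ is of order $\rho\log(1/\delta)/\delta$ runs with sequential designs, and $\log^2(1/\delta)/\delta$ runs with fixed ones. The regularization parameter can decrease almost as fast as $\log T/T$, whereas the usual nested estimator needs $h\gg T^{-1/2}$.

The lower bounds extend to every class containing $\mathcal M(\rho,v)$. The upper bounds use boundedness. The least favourable models are rough, so smoothness or a bound on the kurtosis of $Q$ may lower the risk. The results are first-order in a logarithmic parameter, and no numerical advantage at moderate budgets is claimed. The constants for designs with a bounded number of stages are not determined here.

## A Proof of Proposition 1

Put $n_1=(1-2\eta)T/\mathbb E\Gamma$, and recall that $e^x\le1+x+x^2$ for $x\le1$.

With $a=\eta/(2b)$, the process $\exp\{a\sum_{i\le n}\Gamma_i-a(1+\eta/2)n\mathbb E\Gamma\}$ is a supermartingale. On $\{N<n_1\}$ its value at $N$ is at least $e^{a\eta T/2}$. Hence $\mathbb P(N<n_1)\le e^{-\eta^2T/(4b)}$.

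With $a=\eta/(2C_0)$, the process $\exp\{-a\sum_{i\le n}H_i+a(1-\eta/2)nD\}$ is a supermartingale. In the same way,
$$
\mathbb P\Big(N\ge n_1,\ \sum_{i\le N}H_i<(1-\eta)n_1D\Big)\le e^{-a\eta n_1D/2}\le e^{-\eta^2DT/(8C_0\mathbb E\Gamma)} .
$$

On these two events the squared error is at most one. Outside them,
$$
|\widehat s-s|\le\frac{\mathbb E\Gamma}{(1-3\eta)DT}\Big|\sum_{i\le N}(G_i-sH_i)\Big| .
$$
By Wald's identities, the last sum has second moment $\mathbb EN\operatorname{Var}(G-sH)$, and $\mathbb EN\le T/\mathbb E\Gamma$. ∎

## B Proof of the upper bounds in Theorems 1 and 2

Let $x=\delta T/L$ for Theorem 1 and $x=\delta T/L^2$ for Theorem 2. Then $x\to\infty$, and the claimed risks have order $1/x$. The budget left after the pilot is $(1-o(1))T$.

Apply Propositions 1 and 3 conditionally on the pilot. Both $T/b$ and $D_*T/\mathbb E\Gamma$ are at least $x/C$, so the exponential terms are $o(1/x)$. We have $\Sigma_*\le D_*$, $\Sigma_*/D_*^2\le c(v,h)$ and $D_*\ge\delta\ge1/m$. For Algorithm 1 this gives
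$$
\frac{\mathbb E\Gamma\operatorname{Var}(G-s_*H)}{D_*^2}\le\gamma\rho\,c(v,h)\log m+\frac{C\log m}{m\delta^2}+Cm=(1+o(1))\,\gamma\rho\,c(v,h)L .
$$
For Algorithm 2 the same quantity is at most $(1+O(\eta))c(v,h)L^2/4$. These bounds are uniform in the model and in the pilot.

Finally, $0\le s_*-S_h\le(\widehat\theta_0-\mathbb EQ)^2/\delta$. The fourth moment of the pilot error is at most $CL/T^2$, so $\mathbb E(s_*-S_h)^2\le CL/(\delta T)^2=o(1/x)$. Apply Minkowski's inequality and let $\eta\to0$. The sequential procedure depends on neither $\eta$ nor $\rho$. ∎

### Proof of Proposition 3 for Algorithm 1

Imagine that $Y_1,\dots,Y_m$ and $\widetilde Y$ are generated whether or not they are observed. Let $I_k$ indicate survival through test $k$, so that $I=I_m$. Let $\mathcal S_k$ be generated by $\mathbf X$, $\widetilde Y$, the unordered sample $Y_1,\dots,Y_k$, and $Y_{k+1},\dots,Y_m$. We claim that
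$$
\mathbb E[I_k\mid\mathcal S_k]=\pi_k .
\tag{4}
$$
This is clear for $k=2$. For $k\ge3$ we have $\mathcal S_k\subset\mathcal S_{k-1}$, the ratio $\pi_k/\pi_k^-$ is $\mathcal S_k$-measurable, and exchangeability gives $\mathbb E[\pi_{k-1}\mid\mathcal S_k]=\pi_k^-$. So (4) follows by induction.

*Moments.* The sample variance is at most $1/2$, so $U_m\ge\overline Y_m^2-1/(2m)$. Therefore $2\pi_m=U_m+1/m>\overline Y_m^2$. By (4),
$$
2\,\mathbb EI=V_*+\frac1m,\qquad \mathbb EG=\mathbb E\,\overline Y_m\widetilde Y=A_*,\qquad \mathbb EG^2\le2\,\mathbb E\widetilde Y^2\le2A_*+\frac1{2m}.
$$
The first identity gives the claims about $H$. Since $GI=G$ and $\Sigma_*=A_*-2s_*A_*+s_*^2V_*$,
$$
\operatorname{Var}(G-s_*H)\le\mathbb E(G-2s_*I)^2=\mathbb EG^2-4s_*A_*+4s_*^2\,\mathbb EI\le2\Sigma_*+3/m .
$$

*Cost.* We have $\Gamma=2+\sum_{k=2}^{m-1}I_k+mI_m\le2m$. Condition on $\mathbf X$ and write $Y_j=\mu+\zeta_j$, where $\zeta_j$ is centered with variance $\varsigma^2\le1/4$. With $Z_k=k^{-1/2}\sum_{j\le k}\zeta_j$,
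$$
U_k=\mu^2+\frac{2\mu Z_k}{\sqrt k}+\frac{(Z_k^2-\varsigma^2)+(\varsigma^2-k^{-1}\sum_{j\le k}\zeta_j^2)}{k-1}.
$$
Because $\mathbb EZ_k^2=\varsigma^2$, we have $\mathbb E(Z_k^2-\varsigma^2)_+=\mathbb E(\varsigma^2-Z_k^2)_+$. The function $z\mapsto(\varsigma^2-z^2)_+$ is $1$-Lipschitz, and its mean under $\mathcal N(0,\varsigma^2)$ is $\gamma\varsigma^2$. Theorem E.1 now yields
$$
\mathbb E[(U_k)_+\mid\mathbf X]\le\mu^2+\frac{|\mu|}{\sqrt k}+\frac{\gamma\varsigma^2+Ck^{-1/2}}{k-1}.
$$
Sum over $k$, use $2|\mu|\sqrt m\le1+m\mu^2$, and average over $\mathbf X$. With (4), this gives $\mathbb E\Gamma\le\frac12\gamma\rho\log m+C(1+mV_*)$. We conclude because $mD_*\ge1$. ∎

### Proof of Proposition 3 for Algorithm 2

The grid has at most $CL$ points and $L/C\le t_0\le CL$. For small $\delta$,
$$
tp(t)\ge L/C,\qquad \frac1{p(t_0)}\le1+2\eta,\qquad \frac{p(t_j)}{p(t_{j+1})}\le1+2\eta .
\tag{5}
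$$
Extend both sequences of runs indefinitely, so that $\tau,\widehat r,\widehat w$ are always defined and are independent of $R$. Let $\boldsymbol\mu$ be the vector of values of $\mu$ at the $d$ inputs. Put $r=\|\boldsymbol\mu\|^2\le1$ and $w=w(\boldsymbol\mu)$. Then $\mathbb Er=V_*$, $\mathbb Ew=A_*$ and $-\eta r\le w\le r$.

Given the inputs and $\tau$, the variables $\widehat r,\widehat w$ have means $r,w$ and variances at most $C(r/\tau+1/\tau^2)$. Also $\mathbb P(R\ge\tau\mid\tau)=p(\tau)$. Hence $\mathbb EG=A_*$ and $\mathbb EH=D_*$. Since $\widehat r\ge-1/(\eta\tau)$, (5) gives $H\ge-C$.

In the next two steps we condition on the inputs. By Hoeffding's lemma, each coordinate $\zeta$ of $\overline{\mathbf Y}_t-\boldsymbol\mu$ satisfies $\mathbb Ee^{a\zeta}\le e^{a^2/(8t)}$. Integrating over $a\sim\mathcal N(0,4(1-\eta)t)$ gives $\mathbb Ee^{2(1-\eta)t\zeta^2}\le\eta^{-1/2}$. The coordinates are independent, so
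$$
\mathbb P(\|\overline{\mathbf Y}_t-\boldsymbol\mu\|^2\ge y)\le\eta^{-d/2}e^{-2(1-\eta)dty}.
\tag{6}
$$

*Early stopping.* Suppose $\tau=t<m$. If $r>\eta^2p(t)$, then $1/t\le Cr$ by (5). Otherwise $\|\overline{\mathbf Y}_t-\boldsymbol\mu\|^2\ge(1-\eta)^2p(t)$, which by (6) has probability at most $C\delta^\eta t/m$. Summing over the grid gives
$$
\mathbb E[1/\tau]\le Cr+\frac1m+\frac{CL\delta^\eta}m\le C(r+1/m).
\tag{7}
$$

*Late stopping.* Let $r>0$. By (5), $1/p(\tau)\le(1+2\eta)(1-\eta)^{-2}/r$ unless $\tau=t_{j+1}$ for some $j$ with $p(t_j)\le(1-\eta)^2r$. In that case $\|\overline{\mathbf Y}_{t_j}-\boldsymbol\mu\|^2\ge\eta^2r$. By (5), (6) and the geometric growth of the grid, these cases contribute at most $CL^{-1}\sum_jt_je^{-rt_j/C}\le C/(Lr)$ to $\mathbb E[1/p(\tau)]$. Thus
$$
\mathbb E[1/p(\tau)]\le(1+O(\eta))/r .
\tag{8}
$$

*Moments.* Combining (5), (7) and (8), and averaging over the inputs,
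$$
\operatorname{Var}(G-s_*H)\le\mathbb E\frac{(\widehat w-s_*\widehat r)^2}{p(\tau)}\le(1+O(\eta))\,\mathbb E\frac{(w-s_*r)^2}{r}+\frac{CD_*}L .
$$
Since $w^2/r\le|w|\le w+2\eta r$, the last expectation is at most $\Sigma_*+2\eta V_*$. This proves the variance bound. The same computation for $\widehat r$ alone gives $\mathbb EH^2\le CD_*$.

*Cost.* We have $\Gamma\le d((1+\eta)R+2)$ and
$$
\mathbb ER\le t_0+\int_1^mp(t)\,dt=t_0+\frac{\frac12\log^2m+\eta L\log m}{2(1-\eta)^3d}.
$$
As $\log m\sim L$, this gives $\mathbb E\Gamma\le(1+O(\eta))L^2/4$. ∎

## C Proof of the lower bounds in Theorems 1 and 2

For independent fair signs $\xi_1,\xi_2,\dots$, define the martingale
$$
M_t=\int\prod_{j\le t}(1+q\xi_j)\,\nu(dq),\qquad M_0=\Lambda .
$$
We look for a measure $\nu$ and numbers $K\ge\Lambda$ and $\kappa$ such that
$$
K\delta\to0\qquad\text{and}\qquad\mathbb E(M_t-K)_+\le\kappa\,\mathbb Et .
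\tag{9}
$$

**Lemma C.1.** One can have (9) for all bounded, possibly randomized, stopping times $t$, with $\kappa=(1+\eta)/(2\gamma)$ and $J\sim L/2$.

**Lemma C.2.** One can have (9) for all deterministic $t$, with $\kappa=1+4\eta$ and $J=(1-\eta)(1-3\eta)L^2$.

Use Lemma C.1 against sequential designs and Lemma C.2 against fixed ones. Put $\lambda=\sigma^2J/(\kappa T)$. Let $(A_0,B_0)$ attain the maximum in (1), with attached values $D_0,s_0,\Sigma_0$. For $|\vartheta|\le\eta$, set
$$
A_\vartheta=A_0e^{2\eta+(1-s_0)\vartheta},\qquad B_\vartheta=B_0e^{2\eta-s_0\vartheta},\qquad\psi(\vartheta)=\frac{A_\vartheta}{A_\vartheta+B_\vartheta+h}.
$$
Both exponential factors lie in $[e^\eta,e^{3\eta}]$. Hence $v<A_\vartheta+B_\vartheta\le2\delta$ and
$$
\psi'(\vartheta)=\frac{(1-s_0)A_\vartheta(B_\vartheta+h)+s_0A_\vartheta B_\vartheta}{(A_\vartheta+B_\vartheta+h)^2}\ge e^{-6\eta}\frac{\Sigma_0}{D_0}.
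$$
Draw a model as in Section 6, with $\alpha=A_\vartheta/(\rho J)$ and $\beta=B_\vartheta/(\rho J)$. Let $\mathcal I(\vartheta)$ be the Fisher information of the procedure's observations, the types being integrated out.

**Lemma C.3.** Uniformly in $n$, $T$, $\vartheta$ and the procedure, $\mathcal I(\vartheta)\le(1+o(1))e^{3\eta}\Sigma_0/\lambda$.

We may assume $\widehat S\in[0,1]$. Give $\vartheta$ the prior of Theorem E.2, and let $n\to\infty$ with $v,h,T$ and the procedure fixed. By (3), the model belongs to $\mathcal M(\rho,v)$ with probability tending to one, and $S_h-\psi(\vartheta)\to0$ in probability. The worst-case MSE is therefore at least $\liminf_n\mathbb E(\widehat S-\psi(\vartheta))^2$.

Since $\Sigma_0=c(v,h)D_0^2\ge\delta/10$, Theorem E.2 and Lemma C.3 bound this from below by
$$
\frac{e^{-12\eta}\,c(v,h)}{(1+o(1))e^{3\eta}/\lambda+10\pi^2/(\eta^2\delta)} .
\tag{10}
$$
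For the two kinds of design, respectively,
$$
\lambda\sim\frac{\gamma\rho L}{(1+\eta)T},\qquad \lambda=\frac{(1-\eta)(1-3\eta)L^2}{4(1+4\eta)T}.
$$
If $\lambda/\delta\to0$, then (10) is asymptotic to $e^{-15\eta}c(v,h)\lambda$, and letting $\eta\to0$ gives the stated constants. If $\delta/\lambda$ is bounded, then (10) stays away from zero. ∎

### Proof of Lemma C.1

Let $y_0=\sqrt{\delta L}$. Let $\nu$ be the image under $y\mapsto\tanh y$ of the measure $\frac12|y|^{-3}e^{-y^2/2}\mathbf 1_{\{|y|\ge y_0\}}dy$. Then $\Lambda\le y_0^{-2}$ and $J=\log(1/y_0)+O(1)\sim L/2$.

*Embedding.* Let $W$ be a standard Brownian motion. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $W$ has moved by one. Realize $\xi_j$ as $W_{\tau_j}-W_{\tau_{j-1}}$. The durations $\tau_j-\tau_{j-1}$ are independent of each other and of the signs. They have mean one, and their Laplace transform at $y^2/2$ is $1/\cosh y$. So $\tau=\tau_t$ is a stopping time with $\mathbb E\tau=\mathbb Et$. Put
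$$
\Phi(a,x)=\int_{y_0}^\infty\cosh(yx)\,e^{-y^2(1+a)/2}\,y^{-3}\,dy .
$$
Since $1+\xi\tanh y=e^{y\xi}/\cosh y$, the conditional expectation of $\Phi(\tau,W_\tau)$ given $t$ and the signs is $M_t$. By Jensen's inequality,
$$
\mathbb E(M_t-K)_+\le\mathbb E(\Phi(\tau,W_\tau)-K)_+ .
\tag{11}
$$

*The potential.* Let $f$ be the even function that vanishes on $[-1,1]$ and satisfies
$$
f(z)=\frac1{2\gamma}\Big[(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy\Big],\qquad z\ge1 .
$$
For $z>1$ we have $f'''=\gamma^{-1}e^{(z^2-1)/2}$. The function $P=f''-zf'+2f$ therefore satisfies $P''=f''''-zf'''=0$. Also $P(1+)=1/\gamma$ and $P'(1+)=0$, so $P=1/\gamma$ on $(1,\infty)$.

Put $F(a,x)=(1+a)f(x/\sqrt{1+a})$. Then $F\ge0$, $F(0,0)=0$, and
$$
\partial_aF+\tfrac12\partial_x^2F=\frac1{2\gamma}\mathbf 1_{\{x^2>1+a\}}\quad\text{almost everywhere.}
$$
Itô's formula applies because $f'$ is locally Lipschitz. Localization and Fatou's lemma give
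$$
\mathbb EF(\tau,W_\tau)\le\mathbb E\tau/(2\gamma).
\tag{12}
$$

*Comparison.* Write $z=|x|/\sqrt{1+a}$. The part of $\Phi(a,x)$ where $y|x|\le1$ is at most $y_0^{-2}$. The rest is at most $(1+a)\Psi(z)$, where
$$
\Psi(z)=\int_{1/z}^\infty\cosh(rz)\,e^{-r^2/2}r^{-3}\,dr .
$$
As $z\to\infty$, the range $r\le z/2$ contributes at most $z^2e^{3z^2/8}$. On the remaining range we complete the square and use dominated convergence, which gives $\Psi(z)\sim\sqrt{\pi/2}\,z^{-3}e^{z^2/2}$. Integrating $f'''$ three times gives
$$
f(z)\sim\gamma^{-1}e^{-1/2}z^{-3}e^{z^2/2}=\sqrt{\pi/2}\,z^{-3}e^{z^2/2}.
$$
Thus $\Psi\le(1+\eta)f$ beyond some $z_\eta$. For $z\le z_\eta$, the bound $\cosh(rz)e^{-r^2/2}\le e^{z^2/2}$ gives $\Phi\le K:=e^{z_\eta^2/2}y_0^{-2}$.

Hence $\Phi\le K+(1+\eta)F$ everywhere, and $K\delta=C/L\to0$. Now (9) follows from (11) and (12). ∎

### Proof of Lemma C.2

Write $x=q^2/\delta^{1-\eta}$. Let $\nu$ be the symmetric measure under which $x$ has density $2\delta^{\eta-1}x^{-2}\log x$ on $[\delta^{-\eta},\delta^{2\eta-1}]$. Then $q^2\le\delta^\eta$ on the support, and $J=((1-2\eta)^2-\eta^2)L^2$, as stated. Take $K=\int x\,d\nu=J\delta^{\eta-1}$, so that $K\ge\Lambda$ and $K\delta\to0$. With $\Pi_q=\prod_{j\le t}(1+q\xi_j)$,
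$$
\mathbb E(M_t-K)_+\le\int\mathbb E(\Pi_q-x)_+\,\nu(dq).
\tag{13}
$$
Put $a=\eta(1+2\eta)tq^2/2$ and split the integral in two.

First suppose $a\le\eta(1-\eta)\log x$. A Taylor expansion in $q$ gives $\mathbb E\Pi_q^{1+\eta}\le e^a$ for small $\delta$. Once $x^\eta\ge4$, every $z\ge0$ satisfies
$$
(z-x)_+\le2x^{-\eta}\big[z^{1+\eta}-1-(1+\eta)(z-1)\big].
$$
Indeed, the bracket is nonnegative, and it is at least $zx^\eta/2$ when $z\ge x$. Since $\mathbb E\Pi_q=1$,
$$
\mathbb E(\Pi_q-x)_+\le2x^{-\eta}ae^a\le2ax^{-\eta^2}\le tq^2\delta^{\eta^3}.
$$
This part of (13) is at most $tJ\delta^{\eta^3}$, and $J\delta^{\eta^3}\to0$.

On the rest of the support, bound the integrand by $\mathbb E\Pi_q=1$. If this set is not empty, the infimum $x_*$ of $x$ over it satisfies $2\delta^{\eta-1}(\log x_*)/x_*\le t(1+2\eta)/(1-\eta)$. Its mass is therefore at most
$$
2\delta^{\eta-1}\,\frac{1+\log x_*}{x_*}\le\Big(1+\frac1{\eta L}\Big)\frac{1+2\eta}{1-\eta}\,t .
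$$
For small $\delta$, the two parts add up to at most $(1+4\eta)t$. ∎

### Proof of Lemma C.3

Let $t_i$ be the number of runs in the active strip $i$. Let $M$ be the value of $M_{t_i}$ computed from the signs observed there. Let $M'$ be the same quantity after each sign has been multiplied by the value of $\chi$ at its input. Put
$$
\varepsilon=(\alpha+\beta)\Lambda,\qquad\ell_i=1-\varepsilon+\alpha M+\beta M' .
$$
By (9), $(\alpha+\beta)JK\le2K\delta/\rho\to0$. In particular $\varepsilon\to0$.

*Decomposition.* Given the procedure's randomization, a possible record of runs has probability $\prod_i2^{-t_i}\ell_i$. Its score is $\sum_i\dot\ell_i/\ell_i$, where the dot denotes $\partial_\vartheta$. When a run is made in strip $i$, each outcome has conditional probability $\ell_i^{\rm new}/(2\ell_i^{\rm old})$. These two probabilities add up to one for every $\vartheta$, so the increment of $\dot\ell_i/\ell_i$ has conditional mean zero. Each run changes at most one term of the score, so the terms are orthogonal martingales. Hence
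$$
\mathcal I(\vartheta)=\sum_i\mathbb E_i[\dot\ell_i^2/\ell_i],
$$
where $\mathbb E_i$ is the expectation when strip $i$ is forced to have fair signs. Since $\ell_i\ge1-\varepsilon$,
$$
\sum_i\mathbb E_it_i\le\frac{\sum_i\mathbb Et_i}{1-\varepsilon}\le\frac{\rho T}{(1-\varepsilon)\sigma^2}.
\tag{14}
$$

Under $\mathbb E_i$, the signs defining either $M$ or $M'$ can be generated in advance as a fair sequence, independently of the randomization and of the other strips. Then $t_i$ is a randomized stopping time for that sequence. For a fixed design it is independent of the sequence. So (9) applies to both $M$ and $M'$.

*Splitting.* We have $\dot\ell_i=(1-s_0)\alpha(M-\Lambda)-s_0\beta(M'-\Lambda)$. Write $M-\Lambda=M^++M^0$, with $M^+=(M-K)_+$ and $M^0=\min(M,K)-\Lambda$, and do the same for $M'$. This splits $\dot\ell_i$ into $\dot\ell_i^++\dot\ell_i^0$. Put
$$
\Delta=(1-s_0)^2\alpha+s_0^2\beta\le e^{3\eta}\Sigma_0/(\rho J).
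$$

By the Cauchy–Schwarz inequality,
$$
(\dot\ell_i^+)^2\le\big[(1-s_0)^2\alpha M^++s_0^2\beta M'^+\big]\big[\alpha M^++\beta M'^+\big].
$$
The second factor is at most $\ell_i$. So (9) gives $\mathbb E_i[(\dot\ell_i^+)^2/\ell_i]\le\kappa\Delta\,\mathbb E_it_i$.

For the other part, the symmetry of $\nu$ and the inequality between arithmetic and geometric means give
$$
M\ge\int(1-q^2)^{t_i/2}\nu(dq)\ge\Lambda-Jt_i .
$$
As $\mathbb E_iM=\Lambda$, it follows that $\mathbb E_i|M-\Lambda|\le2J\,\mathbb E_it_i$. Also $(M^0)^2\le K|M-\Lambda|$. Both bounds hold for $M'$ as well. Since $(\dot\ell_i^0)^2\le\Delta[\alpha(M^0)^2+\beta(M'^0)^2]$,
$$
\mathbb E_i[(\dot\ell_i^0)^2/\ell_i]\le\frac{2(\alpha+\beta)JK}{1-\varepsilon}\,\Delta\,\mathbb E_it_i=o(1)\,\Delta\,\mathbb E_it_i .
$$

Minkowski's inequality and (14) now give $\mathcal I(\vartheta)\le(1+o(1))\kappa\Delta\rho T/\sigma^2$, which is the claim. ∎

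## D Proofs of formula (1) and Proposition 2

*Formula (1).* In the variables $(D,s)$ we have $\Sigma=Ds-(D+h)s^2$, with $D\ge\delta$ and $0\le s\le1-h/D$. The unconstrained maximizer $s=D/(2D+2h)$ is feasible exactly when $D\ge\sqrt2h$. So the maximum of $\Sigma/D^2$ over $s$ is $1/(4D+4h)$ if $D\ge\sqrt2h$, and $(D-h)h^2/D^4$ otherwise. This function increases up to $D=4h/3$ and decreases afterwards. ∎

*Proposition 2.* First let $\varphi$ be the indicator of an event of probability $2h\le1/2$ that depends only on $\mathbf X_u$. Then $S_h\ge1/2$, while the estimator is zero with probability at least $(1-2h)^n$. Hence $nh\to\infty$.

Next let $\varphi=1/2\pm\sqrt\rho$, with $Q=1/2\pm\sqrt h$ according to a balanced sign that depends only on $\mathbf X_u$. Then $S_h=1/2$. The variance of $\widehat Q_i$ is $V_m=h+(\rho-h)/m$, and its fourth central moment is $O(V_m^2)$. Therefore
$$
\widehat\theta_1-\widehat\theta_2^2=V_m(1+o_P(1)),\qquad\widehat\theta_3-\widehat\theta_2^2=h+O_P\big(\sqrt{V_m/n}\big).
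$$
Since $nV_m\ge nh\to\infty$, the estimator equals $h/(h+V_m)+o_P(1)$. It converges to $1/2$ only if $mh\to\infty$. ∎

## E Two classical inequalities

**Theorem E.1** (mean central limit theorem; Goldstein, 2010). Let $\zeta_1,\dots,\zeta_k$ be i.i.d. and centered, with variance $\varsigma^2>0$, and let $Z\sim\mathcal N(0,\varsigma^2)$. For every $1$-Lipschitz function $f$,
$$
\Big|\mathbb Ef\Big(k^{-1/2}\sum_j\zeta_j\Big)-\mathbb Ef(Z)\Big|\le\frac{\mathbb E|\zeta_1|^3}{\varsigma^2\sqrt k}.
$$

**Theorem E.2** (van Trees inequality; Gill and Levit, 1995). Let $\vartheta$ have density $\eta^{-1}\cos^2(\pi\vartheta/(2\eta))$ on $[-\eta,\eta]$. Suppose that, given a randomization independent of $\vartheta$, the observation takes finitely many values, with positive probabilities that are continuously differentiable in $\vartheta$. Let $\mathcal I$ be its Fisher information. For every continuously differentiable $\psi$ and every estimator $\widehat S$,
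$$
\mathbb E(\widehat S-\psi(\vartheta))^2\ge\frac{(\mathbb E\psi'(\vartheta))^2}{\mathbb E\mathcal I(\vartheta)+\pi^2/\eta^2}.
$$
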